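# The Price of Learning with Options without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for learning with options usually need to be told how long an option may last. Fruit, Pirotta, Lazaric and Brunskill removed this requirement at the cost of an additional regret term growing as $\sqrt{T/\mu^*}$, where $\mu^*$ is the smallest stationary probability of an inner state of an option. They left open whether this cost can be avoided. We determine it up to logarithmic factors. We give a polynomial-time algorithm, which certifies the tails of the options by replaying stored transitions, whose leading regret term depends only on the number of options and on a variance. The cost of having no prior knowledge is an additive term that grows only polylogarithmically with time, and it is small whenever each inner transition is easy to observe through *some* option. A matching lower bound shows that this term is necessary, and that learners who do not look inside options must pay more.

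## 1 Introduction

Options [1] let a reinforcement learning agent commit to a behavior for many steps. They turn a Markov decision process (MDP) into a semi-MDP (SMDP) with fewer decisions, which can speed up learning. They also make the reward of a single decision unbounded. An option that has looked poor so far may still be the best one, because it occasionally enters a long and profitable excursion. An agent that has no bound on the length of such excursions must either rule them out from data or risk missing them.

Fruit and Lazaric [2] extended UCRL [4] to options. Their algorithm, SUCRL, takes the tail parameters of the options as input. Fruit et al. [3] introduced FSUCRL, which does not. Its regret has an additional term $\Delta_\mu$ of order $\sqrt T$, which involves $\mu^*$ and the condition numbers of the options, and which they suggested might be unavoidable. Later work on options considers finite horizons, where durations are bounded [5]. For primitive actions, minimax regret is attainable without prior knowledge [6, 7]. Zamir et al. [7] also obtain variance-dependent bounds and show that not knowing the bias span inflates the lower-order terms. Related obstacles are known for unreachable states [8] and for bandits with unknown range or moments [9, 10]. None of these results identifies the cost for options, whose inner states can be observed and are shared between options.

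In this paper we identify that cost. We replace $\Delta_\mu$ with a term $\Delta_\chi$ that is bounded uniformly in time and takes the overlap between options into account (Thm. 1). We also remove the condition numbers, $\mu^*$ and the support sizes from the leading term. We then prove that $\Delta_\chi$ cannot be improved by more than logarithmic factors (Thm. 2 and Cor. 1). The main idea is that a median can be bounded from a few samples with no tail assumption, and that for a Markov option the medians from all inner states control the whole tail.

## 2 Preliminaries

**Learning in MDPs with options.** The MDP has $S$ states and $A$ actions. Each play of a pair $z=(s,a)$ returns an independent draw of a reward in $[0,1]$ and a next state. An option $o=(s_o,\beta_o,\pi_o)$ starts in $s_o$, follows the deterministic policy $\pi_o$, and stops with probability $\beta_o(s)$ on each arrival in $s$. Let $\mathcal O_s$ be the set of options starting in $s$, and let $\mathcal S_{\mathcal O}$ be the set of starting states. We write $O$ for the total number of options. This is the number of state–option pairs, written $SO$ in [3]. The inner states and inner pairs of $o$ are
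$$\mathcal S_o=\{s_o\}\cup\{s:\beta_o(s)<1\},\qquad \mathcal Z_o=\{(s,\pi_o(s)):s\in\mathcal S_o\}.$$
We say that $o$ *contains* $z$ if $z\in\mathcal Z_o$. The learner knows the options and observes all primitive transitions. It cannot interrupt an option or start it outside $s_o$. For the analysis, $\mathbb P_{o,s}$ denotes the law of $(\pi_o,\beta_o)$ launched from $s\in\mathcal S_o$.

**Assumption 1.** *Every option stops almost surely when launched from any of its inner states. Options stop only in $\mathcal S_{\mathcal O}$, which contains the initial state. The induced SMDP is communicating.*

This follows from Asm. 1 and 2 of [3]. Unlike [3], we do not require inner states to be reachable.

The *outcome* $(R,\tau,s')$ of an execution consists of its total reward, its duration and its terminal state. Let $\overline R_o$ and $\overline\tau_o$ be the means, $\tau_{\max}=\max_o\overline\tau_o$, $p_o$ the law of $s'$, and $B_{\mathcal O}$ the largest support size of the $p_o$. The least expected time to travel from $s$ to $y$ in the SMDP satisfies $d(y,y)=0$ and
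$$d(s,y)=\min_{o\in\mathcal O_s}\{\overline\tau_o+p_o\,d(\cdot,y)\}\qquad(s\ne y).\tag{1}$$
The diameter is $D_{\mathcal O}=\max_{s,y}d(s,y)$. We write the optimality equation for the optimal gain $\rho^*$ over options [2] in cost form:
$$f^*(s)=\min_{o\in\mathcal O_s}\{\rho^*\overline\tau_o-\overline R_o+p_of^*\},\qquad\min_sf^*(s)=0.\tag{2}$$
Following a fastest route to a zero of $f^*$ shows that $f^*\le D_{\mathcal O}$. After $n$ decision steps, the elapsed time is $T_n=\sum_{i\le n}\tau_i$ and the regret is $\Delta(n)=\rho^*T_n-\sum_{i\le n}R_i$.

**Tails and coverage.** The tail parameter, unknown to the learner, is
$$\Lambda=\max_o\max_{s\in\mathcal S_o}\mathbb E_{o,s}[\tau].$$
Since $\tau^2\le2\sum_{0\le t<\tau}(\tau-t)$, every option satisfies $\mathbb E[\tau^2]\le2\Lambda\overline\tau_o$.

Let $\phi_o(z)$ be the expected number of plays of $z$ in one execution of $o$. For $z=(s,a)\in\mathcal Z_o$, let $G_o(z)$ be the expected number of plays of $z$ under $\mathbb P_{o,s}$, and let $G(z)$ be its maximum over the options containing $z$. Define
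$$\chi(z)=\frac{G(z)}{\sum_{o}\phi_{o}(z)}\in(0,\infty],\qquad\chi_o=\max_{z\in\mathcal Z_o}\chi(z).\tag{3}$$
The denominator sums over all options, so a pair that is rare for one option can be covered by another.

## 3 SUCRL with Replay

The algorithm, RSUCRL, takes a confidence $\delta\in(0,1)$ and an exponent $\alpha\in(0,1]$. The exponent sets how much time may be spent on certification, and every value is valid for every MDP. The algorithm runs in periods of nominal length $T=2,4,8,\dots$ and discards all data between periods. Within a period,
$$L=\lceil10\log(2SOT/\delta)\rceil,\qquad U=(T/O)^\alpha.$$

### 3.1 Certifying the Tail of an Option

For each pair, the learner lists the observed next states in order of arrival, whichever option produced them. For each $o$ and each $s\in\mathcal S_o$, a *simulator* attempts $2L$ consecutive runs of $o$ launched from $s$. It reads transitions from these lists in order, using each entry at most once, and tosses its own termination coins. Different simulators read the same lists. Building trajectories from stored transitions is an idea from off-line evaluation [11, 12].

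A simulator that needs an entry of the list of $z$ that has not yet arrived is *blocked at $z$*, and it waits. Option $o$ is *certified* once all its simulators have finished. In that case $\widehat\Lambda_o$ denotes the length of their longest run.

**Lemma 1.** *Let $m_o$ be the least integer such that $\mathbb P_{o,s}(\tau>m_o)\le1/2$ for all $s\in\mathcal S_o$, and let $t_o=4Lm_o$. Then $t_o\le8L\Lambda$ and $\mathbb P_{o,s}(\tau>t_o)\le e^{-2L}$. However the data are collected, with probability at least $1-3S^2Oe^{-L}$:*

1. *every certified option satisfies $t_o\le4L\widehat\Lambda_o\le32L^2\Lambda$;*
2. *no simulator is blocked at a pair $z$ that has been played at least $6L^2G(z)$ times.*

### 3.2 Optimism with One-Sided Bounds

For $x_1,\dots,x_N\ge0$ we use the betting lower confidence bound of [14, 15]:
$$\ell(x)=\inf\Big\{m>0:\ \max_{\gamma\in[0,1]}\prod_{j\le N}\big(1-\gamma+\gamma x_j/m\big)\le e^L\Big\}.$$
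It equals $0$ when $N=0$.

**Lemma 2.** *The bound $\ell$ is nondecreasing in each $x_j$. For i.i.d. samples, $\mathbb P(\ell(x)>\mathbb Ex_1)\le(N+1)e^{-L}$. If $N\ge1$, and $\overline x$ and $\widehat\sigma$ are the empirical mean and standard deviation, then*
$$\ell(x)\ge\overline x-4\widehat\sigma\sqrt{L/N}-4\overline xL/N.$$

Steps 1(b) and 3 of Fig. 1 each keep a separate record of the outcomes of their own executions. For a nonnegative function $X$ of the outcome, $\ell_o(X)$ is $\ell$ applied to the values of $X$ on the first $N_o$ outcomes of $o$ in the record. Here $N_o$ is the largest power of two available, or $0$ if there is no outcome. The estimates of each record therefore change at most $OL$ times.

Let $[x]$ be the largest point of the grid $\{0,1/T,2/T,\dots,T\}$ not exceeding $\max\{x,0\}$. To travel to a state $y$, the learner iterates
$$f(y)\leftarrow0,\qquad f(s)\leftarrow\Big[\min_{o\in\mathcal O_s}\ell_o\big(\tau+f(s')\big)\Big]\quad(s\ne y).\tag{4}$$
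To collect reward, given *caps* $C_o$ and a candidate gain $\rho\in\{0,T^{-2},2T^{-2},\dots,1\}$, it iterates
$$f(s)\leftarrow\Big[\min_{o\in\mathcal O_s}\Big\{\ell_o\big(C_o+(\rho\tau-R)\mathbb 1\{\tau\le C_o\}+f(s')\big)-C_o\Big\}-\frac2T\Big].\tag{5}$$
Both iterations start from $f=0$. They are monotone, so they reach a fixed point within $ST^2$ sweeps. We call $\rho$ *plausible* if the fixed point of Eq. 5 vanishes at some state. The value $\rho=0$ is always plausible, because $\ell(x)\le\max_jx_j$. Comparing $\ell$ with a grid point is a one-dimensional concave maximization after taking logarithms, so the algorithm runs in time polynomial in $S$, $O$ and $T$.

> **Input:** $\delta$, $\alpha$, the options.
>
> **For** $T=2,4,8,\dots$, run the steps below from scratch, until the first decision step at which at least $T$ primitive steps of the period have elapsed.
>
> 1. **Certification.** Set $\mathrm{acc}(o)=0$ for all $o$. While there is a pair $z$ at which a simulator is blocked, and a least executed option $o$ among those containing $z$ has $\mathrm{acc}(o)<U$, *request* $o$:
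>    - (a) Solve Eq. 4 with $y=s_o$. Add the value of $f$ at the current state to $\mathrm{acc}(o)$.
>    - (b) Until $s_o$ is reached, execute a minimizer in Eq. 4. Recompute $f$ when the estimates change.
>    - (c) Execute $o$ and add its duration to $\mathrm{acc}(o)$.
> 2. **Caps.** Set $C_o=4L\widehat\Lambda_o$ if $o$ is certified, and $C_o=U$ otherwise.
> 3. **Optimistic play.** Take the largest plausible $\rho$ and its fixed point $f$, and execute minimizers in Eq. 5. Recompute $\rho$ and $f$ when the estimates change.

Figure 1: RSUCRL.

## 4 Theoretical Analysis

Let $v_o$ be the variance of $\rho^*\tau-R+f^*(s')$ in an execution of $o$, and let $V_n=\sum_{i\le n}v_{o_i}$. The following bound is proved in App. B.

**Theorem 1.** *There is a numerical constant $c$ such that, under Asm. 1 and with probability at least $1-\delta$, RSUCRL satisfies for all $n\ge1$*
$$\Delta(n)\le cL_n^{3/2}\sqrt{OV_n}+cL_n^5\big((D_{\mathcal O}+\Lambda)B_{\mathcal O}O+\Delta_\chi(T_n)\big)+c\,(8L_n\Lambda)^{1/\alpha}O,$$
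*where $L_n=\lceil10\log(4SOT_n/\delta)\rceil$ and*
$$\Delta_\chi(T)=\sum_o\min\big\{\chi_o(D_{\mathcal O}+\tau_{\max}),\ (T/O)^\alpha\big\}.$$

For $\alpha=1$ this gives
$$\Delta(n)=\widetilde O\Big(\sqrt{OV_n}+(D_{\mathcal O}+\Lambda)B_{\mathcal O}O+(D_{\mathcal O}+\tau_{\max})\sum_o\chi_o\Big).\tag{6}$$
For $\alpha=1/2$, the last term is also capped by $\sqrt{OT_n}$, however rare the inner states are, in exchange for an additive $\Lambda^2O$.

**Comparison to FSUCRL.** In our notation, and without its additive logarithmic terms, Thm. 1 of [3] reads
$$\widetilde O\Big(D_{\mathcal O}\sqrt{B_{\mathcal O}On}+(\sigma_r+\sigma_\tau)\sqrt n+\underbrace{\sqrt{SAT_n}+\frac{r^*\kappa^1_*+\tau_{\max}\kappa^\infty_*}{\sqrt{\mu^*}}\sqrt{BOT_n}}_{\Delta_\mu}\Big).$$
Here $\sigma_r,\sigma_\tau$ are sub-exponential parameters of $R$ and $\tau$, the $\kappa$'s are condition numbers, $r^*$ is the largest reward span in an option, and $B$ is the primitive support size. App. A.4 shows that, under the assumptions of [3],
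$$v_o\le D_{\mathcal O}^2+4\Lambda\overline\tau_o,\qquad\Lambda\le1+2\tau_{\max}\kappa_*^\infty,\qquad\chi_o\le\max\{1,4\kappa_*^\infty/\mu^*\}.\tag{7}$$
The sum $\sum_{i\le n}\overline\tau_{o_i}$ has the same mean as $T_n$. So the factor $\sqrt{B_{\mathcal O}}$ disappears, and the coefficient of $\sqrt{OT_n}$ drops to order $\sqrt{1+\tau_{\max}\kappa^\infty_*}$. The quantity $\mu^*$ no longer multiplies any power of time.

The last inequality of Eq. 7 is often very loose.

- If every option can be started in each state where it may continue, as suggested in [1], then $\chi_o\le1$. The last term of Eq. 6 is then absorbed by the second, and prior knowledge brings no gain in this bound.
- If every inner pair is the first pair of some option, then $\chi_o\le\Lambda$. This covers the four-rooms maze of [3], where $\mu^*<10^{-9}$. Fruit et al. observed there that overlap between options compensates for a tiny $\mu^*$, an effect that their bound does not capture.

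**Comparison to SUCRL.** We have $\sqrt{OV_n}\le(D_{\mathcal O}+\sigma_r+\sigma_\tau)\sqrt{On}$. The leading term is thus no larger than that of SUCRL run with the exact parameters. If a bound $\Lambda^+\ge\Lambda$ is available, one can skip step 1 and set $C_o=8L\Lambda^+$. App. B.5 then gives
$$\Delta(n)=\widetilde O\big(\sqrt{OV_n}+(D_{\mathcal O}+\Lambda^+)B_{\mathcal O}O\big).\tag{8}$$
If one skips step 1 and sets $C_o=U$, the algorithm uses outcomes only, and Thm. 1 holds with every $\chi_o$ replaced by $\infty$.

**Comparison to algorithms for primitive actions.** The methods of [6, 7] can be applied by adding the running option to the state. They then count $\sum_o|\mathcal S_o|$ pairs in place of $O$, and their bounds without prior knowledge keep a $\sqrt T$ term even when the variance vanishes. On the other hand, they depend on the bias span where our additive terms depend on the diameter.

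## 5 Lower Bound

In this section regret is measured after $T$ primitive steps, as $\rho^*T$ minus the reward collected. The learner may know $T$. The proofs are in App. C.

**Theorem 2.** *Let $\tau\ge2$, $k\ge1$ and $K\ge\max\{k,2\}$ be integers, and let $\chi_1,\dots,\chi_K\ge8$. There are $O=K+k$ options and an MDP $M_0$, satisfying the assumptions of [3], such that:*

- *every outcome is deterministic, so $V_n=0$ and $B_{\mathcal O}=1$;*
- *$\Lambda=\tau_{\max}=\tau$ and $D_{\mathcal O}+\tau_{\max}=k\tau$;*
- *$K$ options have coefficients $\chi_1,\dots,\chi_K$, and the others have coefficient $2$.*

*Let $\lambda\ge120k\tau$. Suppose that a learner has expected regret at most $T/8$ on every MDP that satisfies those assumptions for these options and has $B_{\mathcal O}=1$, $D_{\mathcal O}\le k\tau$ and $\Lambda\le2\lambda$. Then its expected regret on $M_0$ is at least*
$$\frac1{60}\sum_{j=1}^K\min\{\chi_j(D_{\mathcal O}+\tau_{\max}),\ \lambda\}.$$
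*If the learner observes only the outcomes of the options, its expected regret on $M_0$ is at least $K\lambda/60$, whatever the $\chi_j$.*

By Eq. 8, a learner that is told $\Lambda$ has regret $\widetilde O(k\tau O)$ on $M_0$, independently of the $\chi_j$. The lower bound is therefore a cost of missing knowledge. The next statement puts it in the form of Thm. 1. When $B_{\mathcal O}=1$ we have $v_o\le2\Lambda\overline\tau_o$, so the leading term of Thm. 1 is at most of order $\sqrt{O\Lambda T}$.

**Corollary 1.** *Let $\alpha\in(0,1]$, $P\ge1$, $c_0=1.2\cdot10^5$ and $(T/O)^\alpha\ge c_0P^2k\tau$. Suppose that, for the options of Thm. 2, a learner has expected regret at most*
$$P\big(\sqrt{O\Lambda T}+(D_{\mathcal O}+\Lambda)O+\Lambda^{1/\alpha}O\big)+\Delta_\chi(T)/16$$
*on all MDPs with $B_{\mathcal O}=1$ that satisfy the assumptions of [3]. Then its expected regret on $M_0$ is at least $\Delta_\chi(T)/(c_0P^2)$.*

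Take $P$ polylogarithmic. For every $\alpha$ and every profile $(\chi_j)$, if $\Delta_\chi$ dominates the bound of Thm. 1 on $M_0$, it cannot be reduced by more than logarithmic factors while the other terms are kept.

## 6 Conclusions

The additional regret of FSUCRL is avoidable as a $\sqrt T$ term, but the lack of prior knowledge does have a cost. Up to logarithms, its worst-case value is $\Delta_\chi$. This is the time needed to observe the inner transitions often enough to simulate every option from every inner state, capped by the exploration budget. Observing the inside of options is what keeps this cost from growing polynomially with time.

Our lower bound concerns one family of MDPs for each profile $(\chi_j)$, so Thm. 1 need not be tight on every MDP. We have not optimized the logarithmic factors, and we do not claim that the factor $B_{\mathcal O}$ in the additive term is necessary.

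# A Auxiliary Results and Proofs

Below, $c$ denotes numerical constants that may change between occurrences. We write $D=D_{\mathcal O}$ and $H=2D+\Lambda$. We use three standard inequalities.

- **Bernstein.** Take $N$ i.i.d. variables with variance $\nu$ in an interval of length $a$. Each one-sided deviation of their average exceeds $\sqrt{2\nu L/N}+aL/N$ with probability at most $e^{-L}$.
- **Freedman.** Take martingale differences with $|\xi_i|\le a$. With probability at least $1-e^{-L}$, all partial sums satisfy $\sum\xi_i\le a^{-1}\sum\mathrm{Var}(\xi_i\mid\text{past})+aL$.
- **Lower tail [17].** For independent $X_j\ge0$, $\mathbb P(\sum X_j\le\sum\mathbb EX_j-x)\le\exp(-x^2/(2\sum\mathbb EX_j^2))$.

As usual, the executions of the different options along any predictable set of steps can be viewed as initial segments of independent i.i.d. sequences.

## A.1 Proof of Lemma 1

Markov's inequality gives $m_o\le2\Lambda$, and the Markov property gives $\mathbb P_{o,s}(\tau>jm_o)\le2^{-j}$. This proves the claims on $t_o$.

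Draw in advance the termination coins and an infinite i.i.d. list for each pair, so that the $j$-th play of a pair reveals the $j$-th entry of its list. Let each simulator run on the infinite lists. It reads no entry twice, so its $2L$ runs are independent with law $\mathbb P_{o,s}$. Whatever the learner does, the actual simulator performs an initial segment of these runs.

By minimality of $m_o$, some $s\in\mathcal S_o$ has $\mathbb P_{o,s}(\tau\ge m_o)>1/2$. All runs from this state are shorter than $m_o$ with probability at most $2^{-2L}\le e^{-L}$. A given simulator has a run longer than $t_o$ with probability at most $2Le^{-2L}\le e^{-L}$. Outside these events, $m_o\le\widehat\Lambda_o\le t_o$ for certified options, which gives item 1.

Given that a run plays $z$, its number of plays of $z$ is geometric with mean $G_o(z)\le G(z)$. This number exceeds $\lceil2LG(z)\rceil\le3LG(z)$ with probability at most $e^{-2L}$. Hence a simulator needs at most $6L^2G(z)$ entries of $z$, except with probability $e^{-L}$. There are at most $SO$ simulators, each using at most $S$ pairs, and a union bound concludes. ∎

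## A.2 Proof of Lemma 2

Monotonicity is immediate. If $\mathbb Ex_1=0$ then $\ell=0$. Otherwise let $m=\mathbb Ex_1$ and let $\Pi(\gamma)$ be the product in the definition of $\ell$. It is a nonnegative combination of the terms $\gamma^j(1-\gamma)^{N-j}$, and
$$\gamma^j(1-\gamma)^{N-j}\le\binom Nj^{-1}=(N+1)\int_0^1t^j(1-t)^{N-j}\,dt.$$
Thus $\max_\gamma\Pi\le(N+1)\int_0^1\Pi$. The integral has mean one, so Markov's inequality proves the second claim.

For the third, let $m<\overline x$ belong to the set defining $\ell$, and put $a=\overline x-m$. For $0<\theta\le1/(2\overline x)$, take $\gamma=\theta m\le1/2$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and $\theta a\le1/2$,
$$L/N\ge\theta a-\theta^2(\widehat\sigma^2+a^2)\ge\theta a/2-\theta^2\widehat\sigma^2.$$
The choice $1/\theta=2\overline x+\widehat\sigma\sqrt{N/L}$ gives $a\le4\overline xL/N+4\widehat\sigma\sqrt{L/N}$. ∎

## A.3 A Bound for Optimistic Steps

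The next lemma serves both for travel and for optimistic play. It absorbs the variance of the planning error into the regret, as in [16, 7], here by means of the potential
$$F(x)=2x-x^2/(2H).$$
On $[0,H]$, the slope of $F$ lies in $[1,2]$ and $0\le F(x)\le2x$.

**Lemma 3.** *Consider a predictable set of at most $T$ decision steps with its own record. For each $o$, let $Y_o$ be a fixed function of the outcome, with $|Y_o|\le a_o$, mean $y_o\ge-3/T$ and variance $\nu_o$. Let $g_i:\mathcal S_{\mathcal O}\to\mathbb R$ be predictable. With probability at least $1-6SOTe^{-L}$, the following holds for every initial segment $I$ of these steps.*

*Suppose that at each $i\in I$, with $o=o_i$, the function $g_i$ takes values in $[0,H]$, and that for some $\eta_i\le a_o$ the function $\eta_i+Y_o+g_i(s')$ is nonnegative and*
$$\ell_o\big(\eta_i+Y_o+g_i(s')\big)\le\eta_i+g_i(s_i)+3/T.\tag{9}$$
*Then both $\sum_{i\in I}y_{o_i}$ and the sum over $I$ of the realized values of $Y_{o_i}$ are at most*
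$$\Psi+cL\sqrt{O\sum\nolimits_{i\in I}\nu_{o_i}}+cL^2\Big(HB_{\mathcal O}O+\sum_oa_o\Big),$$
*where $\Psi=\sum_{i\in I}\big(F(g_i(s_i))-F(g_i(s_{i+1}))\big)$.*

*Proof.* **Step 1 (Concentration).** By Bernstein's inequality, except with probability $5SOTe^{-L}$, the empirical averages over the first $N$ outcomes satisfy, for all $o$, $s'$ and $1\le N\le T$,
$$|\widehat{\mathbb E}Y_o-y_o|\le\sqrt{\frac{2\nu_oL}N}+\frac{2a_oL}N,\qquad\widehat{\mathbb E}(Y_o-y_o)^2\le2\nu_o+\frac{6a_o^2L}N,\tag{10}$$
$$|\widehat p_o(s')-p_o(s')|\le\sqrt{2p_o(s')L/N}+L/N.$$
Let $g$ be any function with values in $[0,H]$, and let $w$ be its variance under $p_o$. Center $g$, sum the last inequality over the support of $p_o$, and use Cauchy–Schwarz. This gives
$$|(\widehat p_o-p_o)g|\le\sqrt{\frac{2B_{\mathcal O}wL}N}+\frac{B_{\mathcal O}HL}N,\qquad\widehat{\mathrm{Var}}(g)\le2w+\frac{2B_{\mathcal O}H^2L}N.$$

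**Step 2 (One decision).** Apply Lem. 2 to the left side of Eq. 9, dropping the index $i$. The empirical mean is at most $2a_o+H$. The empirical standard deviation is at most the sum of those of $Y_o$ and $g$. Moreover,
$$c\sqrt{B_{\mathcal O}wL/N}\le w/(16H)+4c^2B_{\mathcal O}HL/N.$$
With $N=\max\{N_o,1\}$, Step 1 therefore yields
$$g(s)-p_og\ge\Big(y_o+\frac3T\Big)-e-\frac w{16H},\qquad e=c\sqrt{\frac{\nu_oL}N}+\frac{c(a_o+B_{\mathcal O}H)L}N+\frac6T.$$
When $N_o=0$ this holds trivially, since $e\ge a_o+H+3/T$.

Now $y_o+3/T\ge0$, the slope of $F$ lies in $[1,2]$, and $F(p_og)=p_oF(g)+w/(2H)$. Hence
$$F(g(s))-p_oF(g)\ge y_o-2e+\frac{3w}{8H}.\tag{11}$$

**Step 3 (Summation).** Let $\xi_i=F(g_i(s_{i+1}))-p_{o_i}F(g_i)$ when $g_i$ takes values in $[0,H]$, and $\xi_i=0$ otherwise. These are martingale differences bounded by $2H$, with conditional variance at most $4w_i$. Freedman's inequality with $a=16H$ gives $\sum\xi_i\le\sum w_i/(4H)+16HL$. When we sum Eq. 11, its variance term absorbs this one, so
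$$\sum_{i\in I}y_{o_i}\le\Psi+2\sum_{i\in I}e_i+16HL.$$
At the $j$-th recorded execution of an option, $N\ge j/2$. The sum of $1/N$ over $I$ is thus at most $2O(1+\log T)\le OL$, and Cauchy–Schwarz bounds $\sum e_i$ as required. For the realized sum, apply the first inequality of Eq. 10 to each option and use Cauchy–Schwarz again. ∎

## A.4 Proof of Eq. 7

The first inequality follows from $|\rho^*\tau-R|\le\tau$, $\mathbb E[\tau^2]\le2\Lambda\overline\tau_o$ and $0\le f^*\le D$.

Consider the chain of [3] that restarts $o$ at $s_o$ whenever it stops. Let $\mu_o$ be its stationary law and $m(s,s')$ its mean passage times. Then $\mu_o(s_o)=1/\overline\tau_o$, and the condition number is $\kappa_o^\infty=\frac12\max_{s\ne s'}\mu_o(s')m(s,s')$ [3, Lem. 1 and App. E.2]. For $s\ne s_o$,
$$\mathbb E_{o,s}[\tau]=m(s,s_o)\le2\kappa_o^\infty\overline\tau_o.$$
Starting from $s_o$ adds at most one step, which proves the second inequality.

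Let $z=(s,a)$ and let $o$ attain $G(z)$. Then $\chi(z)\le G_o(z)/\phi_o(z)=1/q$, where $q$ is the probability that an execution of $o$ plays $z$. If $s=s_o$, then $q=1$. Otherwise Wald's identity gives $\overline\tau_o/q=m(s_o,s)+m(s,s_o)\le4\kappa_*^\infty/\mu^*$. ∎

# B Regret Proof

## B.1 Splitting into periods

Fix a period. It contains at most $T$ decision steps. Call it *short* if $T\le D$ or $U<8L\Lambda$, and *long* otherwise. In a long period, $D<T$ and $t_o\le8L\Lambda\le U\le T$. Put
$$W_o=\min\{\chi_o(D+\tau_{\max}),U\}+H,\qquad W=\Delta_\chi(T)+HB_{\mathcal O}O.$$
Note that $\sum_oW_o\le W$. All bounds below hold for every initial segment of the period.

## B.2 Dealing with failing confidence bounds

Let $M(z)=\lceil16L^2\chi(z)\rceil$. We work on the intersection of the following events.

- **(E1)** The conclusions of Lem. 1 hold.
- **(E2)** Every execution of $o$ lasts at most $t_o$. For all $N$, the first $N$ executions of $o$ last at most $2N\overline\tau_o+Lt_o$ in total.
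- **(E3)** Once every option containing $z$ has been executed $M(z)$ times, $z$ has been played at least $8L^2G(z)$ times.
- **(E4)** In the travel record, $\ell_o(X)\le\mathbb EX$ at all times for $X=\tau+d(s',y)$ and all $o,y$. The same holds in the record of step 3 for $X=C_o+\tau+d(s',y)$, and for the function $X_o$ of Sec. B.4.
- **(E5)** In a long period, the conclusion of Lem. 3 holds in its two applications below.

Event (E2) follows from Lem. 1 and from Freedman's inequality applied to $\min\{\tau,t_o\}$.

For (E3), assume $\chi(z)<\infty$. The number of plays of $z$ in an execution of $o$ has mean $\phi_o(z)$ and second moment at most $2G(z)\phi_o(z)$. The total over the first $M(z)$ executions of all options containing $z$ has mean $\mu\ge16L^2G(z)$. By the lower-tail inequality, this total is below $\mu/2$ with probability at most $e^{-\mu/(16G(z))}\le e^{-L}$.

Event (E4) follows from Lem. 2. For step 3, in both (E4) and (E5), we condition on the history at its start, which fixes the caps.

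The total failure probability is at most $50(SOT)^2e^{-L}\le\delta/T$. Its sum over the periods is at most $\delta$.

## B.3 Certification in a long period

**Accounts and caps.** Suppose that a simulator is blocked at $z$. By (E1) and (E3), a least executed option among those containing $z$ has been executed fewer than $M(z)$ times. Option $o$ is never executed while travelling to $s_o$. It is therefore requested at most $M_o=\max_{z\in\mathcal Z_o}M(z)$ times, and its requested executions are among its first $M_o$.

By (E4), Eq. 1 and induction, all iterates of Eq. 4 are at most $d(\cdot,y)\le D$. Together with (E2) and the test $\mathrm{acc}(o)<U$, this gives
$$\mathrm{acc}(o)\le\min\{M_o(D+2\tau_{\max})+Lt_o,\ U+D+t_o\}\le cL^2W_o.$$

Suppose that $o$ is uncertified when step 2 is reached. One of its simulators is blocked at some $z\in\mathcal Z_o$. A least executed option $o'$ containing $z$ has fewer than $M(z)\le M_o$ executions and can no longer be requested. Thus
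$$U\le\mathrm{acc}(o')\le M_o(D+2\tau_{\max})+8L^2\Lambda,$$
and so $U\le cL^2W_o$. Certified options are covered by (E1). In all cases,
$$t_o\le C_o\le cL^2W_o.\tag{12}$$

**Travel.** Collecting samples by optimistic shortest-path planning follows [13]. We apply Lem. 3 to the steps of type 1(b), with
$$Y_o=\min\{\tau,t_o\},\qquad a_o=t_o,\qquad\eta_i=0,\qquad g_i=f.$$
Since $f\le D<T$, rounding loses at most $1/T$. Eq. 9 then follows from Eq. 4 and the monotonicity of $\ell$.

The sum $\Psi$ telescopes on each stretch of a request during which $f$ is unchanged. The first stretch of a request contributes at most twice the amount charged in step 1(a). There are at most $OL$ other stretches, and each contributes at most $2H$. Hence $\Psi\le cL^2W$.

Let $\Sigma=\sum_iy_{o_i}$. Since $\nu_o\le8L\Lambda y_o$, Lem. 3 gives
$$\Sigma\le cL^3W+c\sqrt{L^3\Lambda O\,\Sigma}.$$
As $\Lambda O\le W$, it follows that $\Sigma\le cL^3W$. Lem. 3 now bounds the realized sum by $cL^3W$ as well, and by (E2) this sum is the travel time. The requested executions take at most $\sum_o\mathrm{acc}(o)$ steps. Regret is at most elapsed time, so step 1 has regret at most $cL^3W$.

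## B.4 Optimistic play in a long period

This part uses only $D<T$, $8L\Lambda\le T$ and $C_o\ge t_o$. Let $\rho_0$ be the largest candidate gain not exceeding $\rho^*$, and define
$$Y_o=(\rho_0\tau-R)\mathbb 1\{\tau\le C_o\}+f^*(s')-f^*(s_o),\qquad X_o=C_o+f^*(s_o)+Y_o\ge0.$$

**Truncation.** Let $Y_o^*=\rho^*\tau-R+f^*(s')-f^*(s_o)$. Its variance is $v_o$. By Eq. 2 its mean is nonnegative, and the mean is zero for some option in each state. We have
$$|Y_o-Y_o^*|\le\tau/T^2+\tau\mathbb 1\{\tau>t_o\}.$$
Also $\mathbb E[\tau^2]\le2\Lambda^2\le2T^2$, and the Markov property gives
$$\mathbb E[\tau^2\mathbb 1\{\tau>t_o\}]\le e^{-2L}(2t_o^2+4\Lambda^2)\le6T^2e^{-2L}.$$
Thus $\|Y_o-Y_o^*\|_{L^2}\le2/T$. Consequently $y_o\ge-2/T$ and $\nu_o\le2v_o+8/T^2$, and each state has an option with $y_o\le2/T$.

**Optimism.** For such an option, (E4) gives $\ell_o(X_o)-C_o-2/T\le f^*(s_o)$. By induction, all iterates of Eq. 5 with $\rho=\rho_0$ are at most $f^*$. Since $f^*$ has a zero, $\rho_0$ is plausible. The selected gain therefore satisfies $\rho\ge\rho_0$.

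**Range.** Let the selected fixed point $f$ vanish at $y$. The iterates increase, so they all vanish at $y$. For $s\ne y$, take the option attaining Eq. 1. Since $(\rho\tau-R)\mathbb 1\{\tau\le C_o\}\le\tau$, (E4) and induction show that all iterates are at most $d(\cdot,y)$. Hence $0\le f\le D<T$.

**Regret.** Apply Lem. 3 with
$$a_o=C_o+D,\qquad g_i=f-f^*+D\in[0,H],\qquad\eta_i=C_{o_i}+f^*(s_i)-D.$$
The argument of $\ell_o$ in Eq. 9 is then $C_o+(\rho_0\tau-R)\mathbb 1\{\tau\le C_o\}+f(s')$, and the right side is $C_o+f(s_i)+3/T$. So Eq. 9 follows from Eq. 5, $\rho\ge\rho_0$ and monotonicity. The function $f$ changes at most $OL$ times, which gives $\Psi\le2H(OL+1)$.

By (E2), no execution is truncated. The regret of step 3 is therefore at most the realized sum of the $Y_{o_i}$, plus $D$ from telescoping $f^*$, plus $\sum_i\tau_i/T^2\le1$. If $V$ is the sum of $v_{o_i}$ over these steps, this regret is at most
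$$cL\sqrt{OV}+cL^2\Big(HB_{\mathcal O}O+\sum_oC_o\Big).\tag{13}$$

## B.5 Gathering all the terms

Every period started within the first $n$ decision steps has $T\le2T_n$. Hence $L\le L_n$ and $\Delta_\chi(T)\le2\Delta_\chi(T_n)$, and there are at most $L_n$ such periods.

By Sec. B.3 and Eqs. 12–13, a long period has regret at most $cL\sqrt{OV}+cL^4W$. Summing with Cauchy–Schwarz gives the first two terms of Thm. 1.

A short period has $T\le D+(8L_n\Lambda)^{1/\alpha}O$, and by (E2) it lasts at most $T+8L_n\Lambda$ steps. The lengths $T$ double, so the short periods contribute at most
$$2D+2(8L_n\Lambda)^{1/\alpha}O+8L_n^2\Lambda.$$
This proves Thm. 1. ∎

The two variants without step 1 follow from Eq. 13 alone. For Eq. 8, call a period short when $T\le D+8L\Lambda$.

# C Proof of the Lower Bound

We hide a profitable region behind a rare transition, in the spirit of [7, 8, 9].

**The MDP $M_0$.** The starting states are $x_0,\dots,x_{k-1}$, with indices modulo $k$, and the learner begins in $x_0$. The other states are $w$, $w'$ and a corridor of $\tau-2$ states. Every option stops exactly at the states $x_i$ and uses an action of its own in every state.

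Option $o$ first moves to $w$ with probability $q_o$, and to $w'$ otherwise. It then crosses the corridor and reaches its destination, after $\tau$ steps in all. The options are:

- one *safe* option from $x_0$ to $x_0$, with $q_o=1/2$ and reward $1/2$ at each step;
- $K$ *probes* from $x_0$ to $x_1$, with $q_j=1/\chi_j$ and reward $0$;
- one option from $x_i$ to $x_{i+1}$ for each $1\le i<k$, with $q_o=1/2$ and reward $0$.

Every option reaches all its inner states. We have $\rho^*=1/2$, $D_{\mathcal O}=(k-1)\tau$ and $\chi_o=1/q_o$, so $M_0$ has the stated properties.

No primitive step has negative regret, and each probe starts a tour of $k\tau$ steps without reward. Let $N_j$ count the starts of probe $j$ in the first $T$ steps. All tours but the last are complete, so the regret is at least
$$\frac{k\tau}2\Big(\sum_jN_j-1\Big).\tag{14}$$

**The alternatives.** The MDP $M_j$ differs from $M_0$ only for probe $j$. This probe enters $w$ with probability
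$$q_j'=\max\{q_j,15k\tau/\lambda\}\le1/8.$$
In $w$, its action pays $1$, stays in $w$ with probability $1-1/\lambda$, and otherwise continues as before. Then $\Lambda\le\lambda+\tau\le2\lambda$ and $B_{\mathcal O}=1$. The diameter is unchanged because $K\ge2$. Repeating the tour through probe $j$ shows that
$$\rho^*(M_j)\ge\frac{q_j'\lambda}{q_j'\lambda+k\tau}\ge\frac{15}{16}.$$

**Proof of Theorem 2.** Let $E_j$ be the event that probe $j$ does not enter $w$ in the first $T$ steps. On $E_j$ all rewards are at most $1/2$. The expected regret in $M_j$ is therefore at least $T(\mathbb P_j(E_j)/2-1/16)$, and the hypothesis gives $\mathbb P_j(E_j^c)\ge5/8$.

Couple $M_0$ and $M_j$ by drawing a fresh uniform variable at each start of probe $j$, and comparing it with $q_j$ and $q_j'$ respectively. The two trajectories agree until the first draw that is at most $q_j'$. Each draw is independent of the decision to start the probe, so
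$$\mathbb P_j(E_j^c)\le q_j'\,\mathbb E_0[N_j].$$
Thus $\mathbb E_0[N_j]\ge5/(8q_j')\ge1+1/(2q_j')$. By Eq. 14, the expected regret on $M_0$ is at least
$$\frac{k\tau}4\sum_j\frac1{q_j'}\ge\frac1{60}\sum_j\min\{\chi_jk\tau,\lambda\}.$$

The outcomes and per-step rewards in $M_0$ do not depend on the $q_j$. A learner that sees only outcomes thus has the same expected regret for all their values. Taking $q_j=15k\tau/\lambda$ in the left side above gives $K\lambda/60$. ∎

**Proof of Corollary 1.** Let $U=(T/O)^\alpha$ and $\lambda=U/(1000P^2)$. Then $\lambda\ge120k\tau$. Since $U\ge1$, we have $UO\le T$, and so $\Delta_\chi(T)\le T$ in every MDP.

On the MDPs in the hypothesis of Thm. 2, the assumed bound is at most
$$T\big(\sqrt{2/1000}+3/1000+2/1000+1/16\big)\le T/8.$$
Thm. 2 then bounds the expected regret on $M_0$ from below by $\sum_j\min\{\chi_jk\tau,U\}/(6\cdot10^4P^2)$. The $k\le K$ remaining options have coefficient $2$, so this sum over the probes is at least $\Delta_\chi(T)/2$. ∎
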